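# The Exact Price of Ignorance for Satisficing in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficing learner in an unknown Markov decision process (MDP) aims at a reward of σ per step. We study the largest amount by which its accumulated reward ever falls behind this target. At confidence $1-\delta$, even a controller that knows the MDP must accept regret of about $\log(1/\delta)/\lambda^*$, where $\lambda^*$ is the optimal ruin exponent of the MDP. We show that, as $\delta\to0$, a single learner incurs at most $S(A-1)+1$ times this amount in every MDP with $S$ states and $A$ actions, apart from finitely many exceptional levels σ for each MDP. The factor involves no diameter, mixing time or gap, and it cannot be reduced. For learners with sublinear classic regret, the corresponding factor is infinite.

For an arbitrary class of MDPs with finitely many reward values, we also determine exactly which exponents a learner can attain simultaneously. Learning in a class turns out to be exactly as hard as controlling the geometric means of its members.

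**Key words:** reinforcement learning, Markov decision process, satisficing, regret, ruin probability

## 1. Introduction

An agent that has to earn σ per step needs a reserve, for two reasons. Rewards are random, so even a good policy has bad stretches. In addition, the agent may not know which policies are good. Hajiabolhassan and Ortner [13] showed that the second cost is finite: in a communicating MDP whose optimal average reward exceeds σ, a learner can have constant expected regret with respect to σ. Their motivating question was what a learner gains by satisficing rather than optimizing.

A constant bound leaves open how much of the constant is due to learning. In this paper we compare the reserve of a learner with that of the best controller that knows the MDP, when both must avoid exhausting it with the same high probability. We call the worst-case ratio the *price of ignorance*. We prove that it equals

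$$C:=S(A-1)+1 .$$

Slow mixing, long travel times and small margins therefore harm the learner only to the extent that they harm the informed controller. A learner that insists on sublinear regret with respect to the optimal policy pays an infinite price.

After discussing related work and fixing the setting, we collect preliminaries in Section 2. Section 3 presents the algorithm SAT-BET. Section 4 gives a non-asymptotic regret bound and a matching lower bound, which together determine the price of ignorance. Section 5 turns to learners with arbitrary prior knowledge and characterizes everything they can attain at high confidence.

### 1.1. Related Work

Constant expected regret with respect to a known level was first obtained for bandits [6, 20, 16]. Feng et al. [10] give a reduction for general bandit classes and also study light-tailed regret. For communicating MDPs, the bound of [13] is polynomial in the diameter, a worst-case diameter and two inverse gaps. Constant constraint violation in ergodic constrained MDPs is shown in [7].

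Bounds with respect to σ also follow from classic regret bounds. Suppose the optimal average reward is $\sigma+\Delta$ and a bound $H$ on the bias span is known. Then the algorithm of Zamir et al. [22] gives $\tilde O(HSA/\Delta+HS^2A)$ at a prescribed horizon. At constant confidence this is smaller than our Corollary 1(b), by a factor of up to $S$. However, none of these results compares the learner with an informed controller in the same MDP.

With a known model, our criterion is the ruin probability of risk theory [2], whose control is studied for example in [3]. Lemma 1 below is in the tradition of that work and of risk-sensitive dynamic programming [14].

The closest learning result is due to Riou et al. [18]. They determine the best ruin probabilities in unstructured bandits, where the reserve can be split among the arms. Splitting it among the policies of an MDP would give the factor $A^S$. Our lower bound adapts their change of measure. Theorem 3 plays a role for satisficing similar to that of the Graves–Lai theorem [12] for optimization. The conflict between small classic regret and light tails is known [9, 19], and Proposition 3 is a version of it.

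Our algorithms use exponential weights [11] in the manner of Blackwell approachability [4]. Hypotheses that act as bettors appear in [1]. Proposition 1 was suggested by the balanced points of [8], and its proof uses a dominating occupancy measure as in the notion of coverability [21].

### 1.2. Setting and Notation

Let $\mathcal S$ be a set of $S\ge1$ states and $\mathcal A$ a set of $A\ge2$ actions. An MDP $M$ assigns to each pair $(s,a)$ a distribution $M(\cdot\,|s,a)$ of the reward and next state $(r,s')\in[0,1]\times\mathcal S$. We do not assume that $M$ is communicating. An algorithm may randomize and use the whole history. A *policy* is a map $\pi:\mathcal S\to\mathcal A$. We write $\operatorname{sp}(h):=\max h-\min h$ and $y^+:=\max\{y,0\}$.

Section 5 also uses *defective* MDPs, in which $M(\cdot\,|s,a)$ may have mass below one. With the missing probability the process stops, and no further regret is incurred.

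#### 1.2.1. Regret and Exponents

Fix a level $\sigma\in(0,1)$ and let $r_t$ be the reward at step $t$. We set

$$R_T:=\sum_{t=1}^T(\sigma-r_t),\qquad R:=\sup_{T\ge0}R_T,\qquad \tau_x:=\inf\{T:R_T\ge x\}.$$

Thus $R_T$ is the classic regret with σ in place of the optimal average reward, and $\tau_x$ is the time at which a reserve $x$ is exhausted. The σ-regret of [13] instead charges each policy played for the deficit of its average reward. We return to it in Corollary 1(c).

**Definition 1.** The *exponent* of an algorithm $\mathfrak A$ in $M$ and the *informed exponent* of $M$ are

$$\lambda(\mathfrak A,M):=\liminf_{x\to\infty}-\frac1x\log\max_s\mathbb P^{\mathfrak A}_{M,s}(\tau_x<\infty),$$

$$\lambda^*(M):=\limsup_{x\to\infty}-\frac1x\log\max_s\inf_{\mathfrak A}\mathbb P^{\mathfrak A}_{M,s}(\tau_x<\infty),$$

where $s$ is the initial state.

The informed controller may depend on $M$, $s$ and $x$. We use the worst initial state because a learner cannot know where its first action leads. An exponent $\lambda\in(0,\infty)$ means that the reserve $(1+o(1))\log(1/\delta)/\lambda$ suffices forever with probability $1-\delta$.

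**Definition 2.** An MDP is *regular* if no recurrent class of any policy has average reward exactly σ.

Each MDP is regular for all but finitely many σ.

## 2. Preliminaries

The two lemmas of this section are proved in Appendix A.

### 2.1. Certificates

**Definition 3.** Let $\lambda>0$. A policy π and a function $h:\mathcal S\to\mathbb R$ form a *λ-certificate for level σ* if

$$\int e^{\lambda(\sigma-r+h(s)-h(s'))}\,M(dr,ds'\,|\,s,\pi(s))\le1\qquad\text{for all }s. \tag{1}$$

**Lemma 1.** *Let $M$ be a possibly defective MDP and $\lambda>0$.*

*(a) If $(\pi,h)$ is a λ-certificate, then $\mathbb P^\pi_{M,s}(\tau_x<\infty)\le e^{-\lambda(x-\operatorname{sp}(h))}$ for all $s,x$.*

*(b) Suppose that $b>0$, that from each state some algorithm has $\mathbb P(\tau_b<\infty)\le q$, and that $qe^{\lambda(b+1)}\le\frac12$. Then there is a λ-certificate with $\operatorname{sp}(h)\le b+1+(\log2)/\lambda$. In particular, one exists whenever $\lambda<\lambda^*(M)$.*

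*(c) If $M$ is regular and not defective, and $\lambda<\lambda^*(M)$, then there is a λ-certificate for some level $\sigma+\gamma$ with $\gamma>0$.*

Hence $\lambda^*(M)$ is the supremum of all λ for which (1) has a solution, and it is zero if there is none.

### 2.2. Combining Algorithms

**Lemma 2.** *Let $\mathfrak A_1,\mathfrak A_2,\dots$ be algorithms and $K_1,K_2,\dots\ge1$. There is an algorithm $\mathfrak A$ such that $\lambda(\mathfrak A,M)\ge\lambda$ whenever*

$$\mathbb P^{\mathfrak A_k}_{M,s}(\tau_x<\infty)\le K_ke^{-\lambda x}$$

*holds for all $s$, all $x\ge0$ and all sufficiently large $k$. In its $k$-th phase, $\mathfrak A$ runs $\mathfrak A_k$ until the regret of the phase reaches a number $x_k\ge1$.*

## 3. Algorithm SAT-BET

The algorithm maintains weights $w_f$ on *candidates* $f=(\pi_f,h_f)$, which are guesses for a certificate. The *loss* of $f$ on a transition is

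$$\ell_f(s,r,s'):=\sigma-r+h_f(s)-h_f(s').$$

Candidates that recommend the chosen action are made to bet on it, with stakes in $[0,1]$. By (1), a correct candidate is unlikely to lose much. The following proposition is the main step. It shows that actions and stakes can be chosen so that the candidates bear a fraction of almost $1/C$ of the learner's regret, whatever happens.

**Proposition 1.** *Let $0<\varepsilon<\frac12$ and $\beta:=(1-2\varepsilon)/C$. Let $w$ be a probability vector on finitely many candidates with $\operatorname{sp}(h_f)\le H$, and let $E_0$ be a set of candidates with $w(E_0)\ge1-\varepsilon$. Then there are a policy π and a function $V$ with $\operatorname{sp}(V)\le H$ that have the following property.*

*For each state $s$ and each $E\subseteq E_0$ with $w(E_0\setminus E)\le\varepsilon/(SA)$, there are stakes $z_f\in[0,1]$, vanishing unless $f\in E$ and $\pi_f(s)=\pi(s)$, such that*

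$$\sum_fw_fz_f\,\ell_f(s,r,s')\ \ge\ \beta\big(\sigma-r+V(s)-V(s')\big)\qquad\text{for all }r\in[0,1],\ s'\in\mathcal S. \tag{2}$$

The proof is in Section 4.2. SAT-BET, shown as Algorithm 1, records the losses in accounts $Y_f$. It shifts weight toward candidates that have lost little, so that every candidate eventually bears its share.

---

**Algorithm 1** SAT-BET

**Input:** $\mathcal S$, $\mathcal A$, level σ, accuracy $\varepsilon\in(0,\frac1{20}]$.

Set $L:=\log(4SA)$ and $m:=\lceil SL/\varepsilon^3\rceil$.

**For** stages $j=0,1,2,\dots$:

1. Set $H:=2^j$ and $\theta:=\theta_j:=HL/\varepsilon^2$. Let $w$ be uniform on all candidates whose $h_f$ takes values in $\{0,\frac1H,\frac2H,\dots,H\}$.
2. Perform $(j+1)m$ *rounds*, each as follows.
   - Set all $Y_f:=0$. At all times let $\bar Y_f:=\min\{Y_f^+,\theta/\varepsilon\}$, and let $E:=\{f:Y_f<\theta/\varepsilon\}$ be the set of *active* candidates.
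   - **While** $\sum_fw_f\bar Y_f<\theta$, perform an *episode*:
     - Set $Y_f:=Y_f^+$ for all $f$, and $E_0:=E$. Obtain π from Proposition 1.
     - **While** $\sum_fw_f\bar Y_f<\theta$ and $w(E_0\setminus E)\le\varepsilon/(SA)$: obtain the stakes $z$ for $E$ and the current state $s$, play $\pi(s)$, observe $(r,s')$, and add $z_f\ell_f(s,r,s')$ to each $Y_f$.
   - Multiply each $w_f$ by $\exp(-\varepsilon^2\bar Y_f/\theta)$ and normalize.

---

A round may last forever, which is how the algorithm settles on a policy. The number of candidates is exponential in $S$, and we make no claim of computational efficiency.

## 4. Regret Bound for SAT-BET

**Theorem 1.** *Suppose that $M$ has a λ-certificate $(\pi,h)$ for a level $\sigma+\gamma$ with $\gamma>0$. Let $\kappa:=\max\{1,\operatorname{sp}(h),1/\lambda,1/\gamma\}$. Then for every initial state and every $\delta\in(0,1)$, with probability at least $1-\delta$,* SAT-BET *satisfies*

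$$R\le(1+20\varepsilon)\,C\left(\frac{\log(1/\delta)}{\lambda}+\frac{4S\kappa L^2\log_2(4\kappa)}{\varepsilon^5}\right). \tag{3}$$

The algorithm knows none of λ, γ, κ and δ. The next result shows that the factor $C$ is necessary, even for a learner that is told the reserve and knows the MDP up to $C$ possibilities.

**Proposition 2.** *For all $S\ge1$, $A\ge2$ and $\lambda>0$, there are communicating regular MDPs $M_1,\dots,M_C$ with the following properties. In each of them, an informed controller achieves $\mathbb P(\tau_x<\infty)\le e^{-\lambda(x-1)}$ from every state. On the other hand, for every algorithm $\mathfrak A$, every $s$ and every $x>0$,*

$$\frac1C\sum_{k=1}^C\mathbb P^{\mathfrak A}_{M_k,s}(\tau_x<\infty)\ge e^{-\lambda(x+1)/C}.$$

*Proof.* Define $p\in(0,1)$ by $pe^{\lambda(\sigma-1)}+(1-p)e^{\lambda\sigma}=1$, and let $q:=pe^{\lambda(\sigma-1)}$. The function $u\mapsto pe^{u(\sigma-1)}+(1-p)e^{u\sigma}$ is strictly convex and equals one at $0$ and at λ. Its derivatives at these points are $\sigma-p$ and $\sigma-q$, so $q<\sigma<p$.

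The states are $1,\dots,S$. In each state $i<S$, one action leads to $i+1$ with reward σ. The remaining $C$ state-action pairs are called arms. They lead to state 1 and give Bernoulli rewards. In $M_k$, arm $k$ has mean $p$ and the others have mean $q$. Every recurrent class of a policy contains exactly one arm, so $M_k$ is regular.

An informed controller pulls at most one wrong arm before it uses only arm $k$. From then on $e^{\lambda R_T}$ is a martingale, and Ville's inequality gives the first claim.

Let $M_0$ be the MDP in which all arms have mean $q$. An arm is pulled at least every $S$ steps, so $\tau_x<\infty$ almost surely in $M_0$. Let $R^{(k)}$ be the regret incurred on arm $k$ up to $\tau_x$. At that time, the likelihood ratio of $M_k$ to $M_0$ is $e^{-\lambda R^{(k)}}$. Since $\sum_kR^{(k)}\le x+1$, convexity gives

$$\frac1C\sum_k\mathbb P_{M_k}(\tau_x<\infty)=\mathbb E_{M_0}\Big[\frac1C\sum_ke^{-\lambda R^{(k)}}\Big]\ge e^{-\lambda(x+1)/C}.\qquad\square$$

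The two bounds determine the price of ignorance.

**Theorem 2.** *There is an algorithm $\mathfrak A$, depending only on $\mathcal S$, $\mathcal A$ and σ, such that*

$$\lambda(\mathfrak A,M)\ \ge\ \frac{\lambda^*(M)}{S(A-1)+1}\qquad\text{for every regular MDP }M.$$

*No algorithm achieves this with a smaller denominator, even on communicating regular MDPs.*

*Proof.* Let $\mathfrak A_k$ be SAT-BET with $\varepsilon=1/(20k)$. By Theorem 1 there is a number $K_k\ge1$, depending only on $k,S,A$, such that

$$\mathbb P^{\mathfrak A_k}_{M,s}(\tau_x<\infty)\le K_k\exp\Big(-\frac{\lambda x}{(1+1/k)C}\Big)$$

whenever $M$ has a certificate as in that theorem with $\lambda,\kappa\le k$. If $M$ is regular and $0<\lambda<\lambda^*(M)$, Lemma 1(c) shows that this holds for all large $k$. Lemma 2 now gives the first claim.

In Proposition 2 we have $\lambda^*(M_k)\ge\lambda$ for all $k$, whereas every algorithm has $\min_k\lambda(\mathfrak A,M_k)\le\lambda/C$. This gives the second claim. □

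Theorem 1 also yields bounds in more familiar terms. They are proved in Appendix B. The notation $\tilde O$ hides logarithmic factors that depend on neither δ nor the number of steps.

**Corollary 1.** *Run* SAT-BET *with $\varepsilon=\frac1{20}$.*

*(a) Suppose that from each state an informed controller has expected maximal regret at most $B\ge1$ with respect to a level $\sigma+\gamma\in(\sigma,1)$. Then $\mathbb E[R]=\tilde O\big(S^2A(B+1/\gamma)\big)$.*

*(b) Let $M$ be communicating, with optimal average reward $\sigma+\Delta>\sigma$ and optimal bias span at most $H^*\ge1$. Then with probability at least $1-\delta$,*

$$R\le\frac{48\,CH^*}{\Delta}\log\frac1\delta+\tilde O\Big(\frac{S^2AH^*}{\Delta}\Big).$$

*(c) Let $\rho_t$ be the average reward, from the current state, of the policy played at step $t$. Under the assumption of Theorem 1, the σ-regret $\sum_{t\ge1}(\sigma-\rho_t)^+$ has finite expectation.*

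The bias span in (b) is at most the diameter [15]. The sum in (c) is the σ-regret of [13] with each step counted as an episode.

Finally, no guarantee like Theorem 2 is available to an optimizer.

**Proposition 3.** *Suppose that $\mathfrak A$ has sublinear expected classic regret in every two-armed Bernoulli bandit. If $M$ has means $0<q<\sigma<p<1$, then $\lambda(\mathfrak A,M)=0<\lambda^*(M)$.*

*Proof.* The better arm satisfies (1) for small λ, so $\lambda^*(M)>0$. Obtain $M_0$ from $M$ by replacing $p$ with $q/2$. In $M_0$ the altered arm is pulled $o(T)$ times in expectation during the first $T$ steps. The relative entropy of the law of these steps under $M_0$ with respect to that under $M$ is therefore $o(T)$.

The event $F:=\{R_T\ge(\sigma-q)T/2\}$ has probability tending to one in $M_0$. The data processing inequality gives $\mathbb P_{M_0}(F)\log(1/\mathbb P_M(F))\le o(T)+\log2$. Hence $\mathbb P_M(F)=e^{-o(T)}$. □

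### 4.1. Proof of Theorem 1

The first two steps hold on every trajectory. Only the third uses the certificate.

**Regret of a Round.** While $\sum_fw_f\bar Y_f<\theta$, the inactive candidates have weight below ε. So Proposition 1 applies at the start of each episode. Every episode except the last of its round deactivates weight more than $\varepsilon/(SA)$. Hence a round has at most $SA\le2C$ episodes.

Each step changes an account by at most $2H$, and inactive accounts do not change. After any step, $Y_f$ therefore exceeds the preceding value of $\bar Y_f$ by at most $2H$. Thus $\sum_fw_fY_f\le\theta+2H$ throughout the round.

Now sum (2) over any initial part of the round. The terms involving $V$ telescope to at least $-H$ in each episode, and replacing $Y_f$ by $Y_f^+$ only increases the accounts. The regret of this part is consequently at most

$$\frac{\theta+2H}{\beta}+2CH\le\frac{(1+4\varepsilon^2)\,C\theta}{1-2\varepsilon}\le(1+3\varepsilon)\,C\theta. \tag{4}$$

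The same bound holds for any initial part of an episode, because episodes begin with nonnegative accounts.

**Every Candidate Loses.** Let $u_j:=(j+1)m\theta_j$ be the sum of θ over the rounds of stage $j$. Then

$$\sum_{i<j}u_i\le u_j\qquad\text{and}\qquad u_{j+1}\le4u_j .$$

The number $N$ of candidates in stage $j$ satisfies $\log N=S\log(A(4^j+1))\le(j+1)SL$.

We have $e^{-y}\le1-(1-\varepsilon)y$ for $0\le y\le\varepsilon$. Since a round ends with $\sum_fw_f\bar Y_f\ge\theta$, its update multiplies the total weight, before normalization, by at most $e^{-(1-\varepsilon)\varepsilon^2}$. Let $\bar Y_{f,k}$ be the final value of $\bar Y_f$ in round $k$. Comparing the weight of $f$ with the total weight after $n$ completed rounds of stage $j$ gives

$$\sum_{k=1}^n\bar Y_{f,k}\ge(1-\varepsilon)n\theta_j-\frac{\theta_j\log N}{\varepsilon^2}\ge(1-\varepsilon)n\theta_j-\varepsilon u_j\qquad\text{for every }f. \tag{5}$$

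**A Correct Candidate Loses Little.** Let $j_0$ be the least $j$ with $2^j\ge\kappa$, and put $u:=u_{j_0}$. Then

$$u\le4\varepsilon^{-5}S\kappa L^2\log_2(4\kappa). \tag{6}$$

In each stage $j\ge j_0$, shift $h$ to have minimum zero and round it down to the grid. Differences of values change by at most $2^{-j}\le\gamma$. Together with π, this gives a candidate $f$ that is a λ-certificate for level σ.

The stake $z_f\in[0,1]$ is fixed before each step and vanishes unless the action of $f$ is played. By (1) and Jensen's inequality, $e^{\lambda z_f\ell_f}$ has conditional expectation at most one. At any time, $Y_f$ is the sum of its increments since the start of some episode of the current round. Ville's inequality and a union bound over these episodes give

$$\mathbb P\big(Y_f\text{ reaches }y\text{ during the round}\ \big|\ \text{history before the round}\big)\le SA\,e^{-\lambda y}.$$

Number the rounds from the beginning of stage $j_0$. Let $Z_k$ be the final value of $\bar Y_f$ in round $k$, for the candidate $f$ just chosen for its stage. Let $\theta^{(k)}$ be the value of θ in that round. Integrating the tail bound and using $\lambda\theta^{(k)}\ge L/\varepsilon^2$, we obtain

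$$\mathbb E\big[e^{(1-\varepsilon)\lambda Z_k}\mathbb 1\{\text{round }k\text{ ends}\}\ \big|\ \text{history before round }k\big]\le\frac{SA}{\varepsilon}\le e^{\varepsilon\lambda\theta^{(k)}}.$$

Put $\Theta_n:=\sum_{k\le n}\theta^{(k)}$. The process $\exp\big(\lambda\big[(1-\varepsilon)\sum_{k\le n}Z_k-\varepsilon\Theta_n\big]\big)$, set to zero if fewer than $n$ rounds end, is a supermartingale. So with probability at least $1-\delta$,

$$(1-\varepsilon)\sum_{k\le n}Z_k-\varepsilon\Theta_n\le\frac{\log(1/\delta)}\lambda \tag{7}$$

for every $n\ge0$ such that $n$ rounds end.

**Summing Up.** Assume (7), and consider a time in round $n+1$, which belongs to some stage $J\ge j_0$. Stages $j_0,\dots,J-1$ are complete, so

$$\sum_{j=j_0}^Ju_j\le u+4\Theta_n. \tag{8}$$

Summing (5) over the stages gives $\sum_{k\le n}Z_k\ge(1-5\varepsilon)\Theta_n-\varepsilon u$. With (7), this implies

$$(1-7\varepsilon)(u+\Theta_n)\le\frac{\log(1/\delta)}\lambda+u .$$

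By (8), we also have $\theta_J\le\varepsilon^3u_J\le\varepsilon(u+\Theta_n)$. The sum of θ over all rounds started so far, including those before stage $j_0$, is therefore at most $(1+\varepsilon)(u+\Theta_n)$. Hence the bounds (4) of all these rounds sum to at most

$$\frac{(1+3\varepsilon)(1+\varepsilon)}{1-7\varepsilon}\,C\Big(\frac{\log(1/\delta)}\lambda+u\Big)\le(1+20\varepsilon)\,C\Big(\frac{\log(1/\delta)}\lambda+u\Big). \tag{9}$$

This also covers all times before stage $j_0$. Inserting (6) proves the theorem. □

### 4.2. Proof of Proposition 1

Call $E\subseteq E_0$ *admissible* if $w(E_0\setminus E)\le\varepsilon/(SA)$. Let $q=(r,p)$ range over pairs of a number $r\in[0,1]$ and a probability vector $p$ on $\mathcal S$. Define

$$\ell_f(s,q):=\sigma-r+h_f(s)-p\cdot h_f,\qquad \Psi(s,a,E,q):=\sum_{f\in E:\ \pi_f(s)=a}w_f\,\ell_f(s,q)^+,$$

$$(\mathcal TV)(s):=\max_a\ \min_{E\text{ admissible},\ q}\Big\{r-\sigma+p\cdot V+\Psi(s,a,E,q)/\beta\Big\}.$$

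This is the dynamic programming operator of a game in which an opponent chooses the transitions but pays for the losses it causes to the candidates.

The map $\mathcal T$ is continuous. It satisfies $\min V-1\le\mathcal TV\le\min V+H/\beta$, where the upper bound follows by taking $r=\sigma$ and moving to a minimizer of $V$. Thus $V\mapsto\mathcal TV-\min\mathcal TV$ maps the cube $[0,1+H/\beta]^{\mathcal S}$ into itself. Brouwer's theorem gives a function $V$ and a constant μ with $\mathcal TV=V+\mu$.

**The Constant μ Is Nonnegative.** Suppose $\mu<0$. For each pair $(s,a)$, choose minimizers $E_{sa}$ and $q_{sa}=(r_{sa},p_{sa})$, and let $\Psi_{sa}\ge0$ be the corresponding value of Ψ. Then

$$\Psi_{sa}/\beta\le\mu+\sigma-r_{sa}+V(s)-p_{sa}\cdot V. \tag{10}$$

Let $\mathcal S'$ be a minimal nonempty set of states that is closed under the transitions $p_{sa}$ of all actions. A *flow* is a vector $x\ge0$ on $\mathcal S'\times\mathcal A$ such that

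$$\sum_{s,a}x_{sa}\big(v(s)-p_{sa}\cdot v\big)=0\qquad\text{for all }v\in\mathbb R^{\mathcal S'}. \tag{11}$$

Its *cost* is $c(x):=\sum_{s,a}x_{sa}(\sigma-r_{sa})$. By (10), every flow satisfies

$$0\le\sum_{s,a}x_{sa}\Psi_{sa}/\beta\le c(x)+\mu\|x\|_1 .$$

So nonzero flows have positive cost, the set $P$ of flows of cost one is compact and convex, and

$$\sum_{s,a}x_{sa}\Psi_{sa}<\beta\qquad\text{for all }x\in P. \tag{12}$$

For each candidate $f$, rescaling a stationary distribution of $\pi_f$ on $\mathcal S'$ gives a flow $y^f\in P$ supported on the pairs $(s,\pi_f(s))$.

We next bound the dimension of $P$. If $v(s)=p_{sa}\cdot v$ for all $s\in\mathcal S'$ and all $a$, the maximizers of $v$ form a closed set. By minimality of $\mathcal S'$, such a $v$ is constant. The system (11) therefore has rank $|\mathcal S'|-1$, and its solution space has dimension $|\mathcal S'|(A-1)+1\le C$. Hence $\dim P\le C-1$.

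The Minkowski–Radon theorem [5] states that the centroid $x$ of a compact convex set $P$ of dimension at most $n$, where $n\ge1$, satisfies $x+(x-y)/n\in P$ for all $y\in P$. Take $n=C-1$. Since flows are nonnegative, we get $x\ge y/C$ coordinatewise for every $y\in P$. For each $f$, this and (11) give

$$\sum_{s\in\mathcal S'}x_{s,\pi_f(s)}\,\ell_f(s,q_{s,\pi_f(s)})^+\ \ge\ \frac1C\sum_{s\in\mathcal S'}y^f_{s,\pi_f(s)}\,\ell_f(s,q_{s,\pi_f(s)})=\frac{c(y^f)}C=\frac1C .$$

Multiply by $w_f$ and sum over $f\in\bigcap_{s,a}E_{sa}$, a set of weight at least $1-2\varepsilon$. This yields $\sum_{s,a}x_{sa}\Psi_{sa}\ge\beta$, contradicting (12).

**Choice of the Stakes.** Let $\pi(s)$ attain the maximum in $(\mathcal TV)(s)$. Fix $s$ and an admissible $E$, and let $z$ range over the stake vectors allowed in the proposition. Since $\mu\ge0$,

$$\min_q\max_z\Big\{\sum_fw_fz_f\,\ell_f(s,q)-\beta\big(\sigma-r+V(s)-p\cdot V\big)\Big\}\ge0 .$$

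The expression is affine in each of $q$ and $z$. The minimax theorem gives a single $z$ that works for all $q$, which proves (2).

Taking $s'=s$ and $r\in\{0,1\}$ in (2) shows that $\sum_fw_fz_f=\beta$. Taking $r=\sigma$ then gives $V(s)-V(s')\le H$ for all $s,s'$. □

## 5. The General Case

Suppose now that the MDP is known to lie in a class $\mathcal M$, which may encode any prior knowledge. A learner may also favor some members of $\mathcal M$ over others. We therefore ask for which functions $\Lambda:\mathcal M\to[0,\infty)$ a single algorithm has $\lambda(\mathfrak A,M)\ge\Lambda(M)$ for all $M\in\mathcal M$. We call such a function *attainable*.

In this section rewards lie in a fixed finite set. For a finitely supported probability vector $w$ on $\mathcal M$, define the *geometric mean*

$$M_w(r,s'\,|\,s,a):=\prod_{M:\,w_M>0}M(r,s'\,|\,s,a)^{w_M}.$$

By Hölder's inequality, $M_w$ is a possibly defective MDP. It loses mass at the pairs on which the models disagree. Since stopping prevents further regret, a controller of $M_w$ benefits from informative actions as well as from rewarding ones.

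**Theorem 3.** *Let $\mathcal M$ be any class of regular MDPs on $\mathcal S$ and $\mathcal A$ with rewards in a fixed finite set. A function Λ is attainable if and only if*

$$\sum_Mw_M\Lambda(M)\le\lambda^*(M_w)\qquad\text{for every finitely supported probability vector }w. \tag{13}$$

*In particular,*

$$\sup_{\mathfrak A}\inf_{M\in\mathcal M}\lambda(\mathfrak A,M)=\inf_w\lambda^*(M_w).$$

The right-hand sides involve no learning. By Lemma 1, they are determined by the inequalities (1) for a known model.

*Proof.* The last formula follows by applying the criterion to constant functions. We prove the criterion in four steps.

**Necessity.** Under any algorithm, the probability of a finite history in $M_w$ is the weighted geometric mean of its probabilities in the models $M$. Sum over the histories that end at $\tau_x$. Hölder's inequality gives

$$\mathbb P^{\mathfrak A}_{M_w,s}(\tau_x<\infty)\le\prod_{M:\,w_M>0}\mathbb P^{\mathfrak A}_{M,s}(\tau_x<\infty)^{w_M},$$

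and (13) follows.

**Finite Classes.** Assume (13), and discard all models with $\Lambda(M)=0$. Consider models $M_1,\dots,M_n$ and numbers $0<\lambda_i<\Lambda(M_i)$. Fix a probability vector $w$ on these models. Since $\sum_iw_i\lambda_i<\lambda^*(M_w)$, Lemma 1(a,b) gives a policy π and a number $b\ge1$ with

$$e^{(b+1)\sum_iw_i\lambda_i}\ \mathbb P^\pi_{M_w,s}(\tau_b<\infty)<1\qquad\text{for all }s. \tag{14}$$

Let ω range over the histories under π that start in $s$ and end at $\tau_b$. Put $g_i(\omega):=e^{\lambda_i(b+1)}\mathbb P^\pi_{M_i,s}(\omega)$. For $\eta>0$ and a probability vector $v$, define

$$F_s(v,\eta):=\sum_\omega\Big(\sum_iv_i\,g_i(\omega)^\eta\Big)^{1/\eta}.$$

Each term is at most $\sum_ig_i(\omega)$, which is summable over ω. Hence $F_s$ is continuous in $v$. As $\eta\downarrow0$, power means decrease to geometric means, so $F_s(w,\eta)$ decreases to the left side of (14). For some η we thus have $F_s(v,\eta)<1$ for all $s$ and all $v$ in a neighborhood of $w$.

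Cover the simplex by finitely many such neighborhoods, and let η be the smallest of the associated values. We obtain a finite list of pairs $(\pi,b)$ such that every $v$ is served by a pair with $F_s(v,\eta)<1$ for all $s$. Let $b^*$ be the largest value of $b+1$ in the list.

The algorithm keeps a vector $G$, initially $(1,\dots,1)$, and proceeds in episodes. It sets $v_i\propto G_i^\eta$, taking $v$ uniform if $G=0$, and selects a pair $(\pi,b)$ that serves $v$. It plays π until the regret of the episode reaches $b$. If this happens with history ω, it multiplies each $G_i$ by $g_i(\omega)$.

Let $\Phi(G):=(\sum_iG_i^\eta)^{1/\eta}$. Summed over all ways in which an episode can end, the new values of Φ equal $\Phi(G)F_s(v,\eta)\le\Phi(G)$. By induction, the sum of Φ over any prefix-free set of histories consisting of complete episodes is at most the initial value $n^{1/\eta}$.

If $\tau_x<\infty$, the sum of $b+1$ over the completed episodes eventually reaches $x-b^*$. Consider the histories at which it first does so. On each of them, $\Phi(G)\ge G_i$, and $G_i$ is at least $e^{\lambda_i(x-b^*)}$ times the probability of the history in $M_i$. Consequently,

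$$\mathbb P_{M_i,s}(\tau_x<\infty)\le n^{1/\eta}e^{-\lambda_i(x-b^*)}\qquad\text{for all }i,s,x. \tag{15}$$

**A Countable Dense Subclass.** The set $\{(M,\Lambda(M)):M\in\mathcal M\}$ lies in a Euclidean space, so it has a countable dense subset. Let $M_1,M_2,\dots$ be the corresponding models. Let $\mathfrak A_k$ be the algorithm just constructed for the first $k$ of them, with $\lambda_i=\frac k{k+1}\Lambda(M_i)$. By (15) and Lemma 2, we obtain an algorithm $\mathfrak A$ with $\lambda(\mathfrak A,M_i)\ge\Lambda(M_i)$ for all $i$.

**The Whole Class.** We show that the same algorithm works for every $M\in\mathcal M$. Divide time into *stretches*. A stretch ends when an episode or a phase ends, when the regret of the stretch reaches one, or at $\tau_x$.

All these times are running maxima of $R_T$. So each finished stretch uses a single policy and has regret in $[0,2]$. Each of the first three reasons for ending a stretch occurs at most $x$ times before $\tau_x$. There are thus at most $3x+1$ stretches up to $\tau_x$.

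By Lemma 3 in Appendix A, there is $c=c(M)>0$ such that the length $d$ of a stretch satisfies $\mathbb E[e^{cd}\,|\,\text{past}]\le e$, where we put $d:=0$ if the stretch does not finish. Hence

$$\mathbb E_M\big[e^{c\tau_x}\mathbb 1\{\tau_x<\infty\}\big]\le e^{3x+1}.$$

With $K:=(3+\Lambda(M))/c$, Markov's inequality gives $\mathbb P_M(Kx<\tau_x<\infty)\le e^{1-\Lambda(M)x}$.

Given $\xi>0$, density provides an $i$ with $\Lambda(M_i)\ge\Lambda(M)-\xi$ and $M\le e^\xi M_i$ entrywise. Then

$$\mathbb P_M(\tau_x\le Kx)\le e^{\xi Kx}\,\mathbb P_{M_i}(\tau_x<\infty).$$

It follows that $\lambda(\mathfrak A,M)\ge\Lambda(M)-(1+K)\xi$. As $K$ does not depend on ξ, letting $\xi\to0$ completes the proof. □

## 6. Conclusion

Table 1 summarizes the results. At high confidence, ignorance costs a satisficer a factor that depends only on the numbers of states and actions. With prior knowledge, the cost is determined exactly by the geometric means of the possible models.

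**Table 1.** Best exponent that can be guaranteed.

| Learner | Exponent | Result |
|---|---|---|
| Knows $M$ | $\lambda^*(M)$ | Lemma 1 |
| Knows only $\mathcal S$, $\mathcal A$, σ | $\lambda^*(M)/(S(A-1)+1)$, with optimal denominator | Theorem 2 |
| Knows $M\in\mathcal M$, worst case over $\mathcal M$ | $\inf_w\lambda^*(M_w)$ | Theorem 3 |
| Has sublinear classic regret | $0$, already in bandits | Proposition 3 |

Several questions remain. The second term of (3) has an additional factor $S$, so the price of ignorance at constant confidence is not determined here. We also do not know whether the factor $S(A-1)+1$ can be attained in polynomial time, or whether regularity is needed in Theorems 2 and 3.

## Appendix A: Useful Results

### A.1. Proof of Lemma 1

(a) By (1), the process $e^{\lambda(R_T-h(s_{T+1}))}$, set to zero after stopping, is a nonnegative supermartingale under π. Ville's inequality gives the claim.

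(b) Restart the appropriate algorithm whenever the regret since the last restart reaches $b$. At least $k$ restarts occur with probability at most $q^k$. With exactly $k$ restarts, $R\le(k+1)(b+1)$. So from every state,

$$\mathbb E[e^{\lambda R}]\le\sum_{k\ge0}q^ke^{\lambda(k+1)(b+1)}\le2e^{\lambda(b+1)}.$$

Define $\phi_0:=1$ and

$$\phi_{n+1}(s):=\max\Big\{1,\ \min_a\int e^{\lambda(\sigma-r)}\phi_n(s')\,M(dr,ds'|s,a)\Big\}.$$

Conditioning on the first step shows by induction that $\phi_n(s)\le\mathbb E_s[e^{\lambda R}]$ for every algorithm. The sequence is nondecreasing, so it converges to a fixed point φ with values in $[1,2e^{\lambda(b+1)}]$. The minimizing actions and $h:=-(\log\phi)/\lambda$ form the required certificate.

If $\lambda<\lambda'<\lambda^*(M)$, the assumption holds with $q=e^{-\lambda'b}$ for a suitable large $b$.

(c) Take $\lambda<\lambda'<\lambda^*(M)$ and a $\lambda'$-certificate $(\pi,h')$. By (a), every recurrent class of π has average reward at least σ. By regularity, it is greater than σ.

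Let $v_k(s)$ be the expected reward of π in $k$ steps from $s$. For large $n$ we have $v_n>n\sigma$ in all states. The function $h'':=\frac1n\sum_{k=0}^{n-1}v_k$ satisfies

$$\mathbb E\big[r+h''(s')-h''(s)\,\big|\,s,\pi(s)\big]=v_n(s)/n>\sigma .$$

So $(\pi,h'')$ satisfies (1) strictly for some small $\lambda''\in(0,\lambda)$. Write $\lambda=\alpha\lambda'+(1-\alpha)\lambda''$, and define $h$ by $\lambda h=\alpha\lambda'h'+(1-\alpha)\lambda''h''$. By Hölder's inequality, $(\pi,h)$ satisfies (1) strictly at λ. The level can therefore be raised slightly. □

### A.2. Proof of Lemma 2

Set $x_k:=k\big(k+1+\sum_{i\le k+1}\log K_i\big)$ and $y_k:=\sum_{i\le k}(x_i+1)$. The regret stays below $y_k$ during the first $k$ phases.

Suppose the assumed bound holds for all indices above $k_0$, and let $y_k\le x<y_{k+1}$ with $k>k_0$. If $\tau_x<\infty$, then phases $k_0+1,\dots,k$ end, and the regret within phase $k+1$ reaches $x-y_k-1$. Conditioning on the start of each phase gives

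$$\mathbb P(\tau_x<\infty)\le\Big(\prod_{i\le k+1}K_i\Big)e^{-\lambda(x-y_{k_0}-k-1)}.$$

Both $k+1$ and $\sum_{i\le k+1}\log K_i$ are at most $x/k$, and $k\to\infty$ as $x\to\infty$. □

### A.3. Last Visits in Regular MDPs

**Lemma 3.** *Let $M$ be regular and $\zeta:=\sup\{T:|R_T|\le2\}$. There is $c>0$ such that $\mathbb E^\pi_{M,s}[e^{c\zeta}]\le e$ for all policies π and states $s$.*

*Proof.* The time until π enters a recurrent class has an exponential tail. Within a class of average reward $\rho\ne\sigma$, the Poisson equation [17] shows that the regret of $T$ steps differs from $T(\sigma-\rho)$ by a bounded term and a martingale with bounded increments. By Azuma's inequality, $\mathbb P(|R_T|\le2)$ decays exponentially in $T$. Hence ζ has an exponential moment. There are finitely many pairs $(\pi,s)$, so the claim holds for small $c$ by dominated convergence. □

## Appendix B: Proof of Corollary 1

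(a) By Markov's inequality, Lemma 1(b) applies at level $\sigma+\gamma$ with $b=4B$, $q=\frac14$ and $\lambda=(\log2)/(4B+1)$. This gives a certificate with $\kappa=O(B+1/\gamma)$. Integrating (3) over δ proves the claim.

(b) Let π and $h:\mathcal S\to[0,H^*]$ solve the average reward optimality equation [17]. Put $\gamma:=\Delta/2$ and $g(y):=y+\gamma y^2/(4H^*)$. For a step from $s$ under π, define

$$\xi:=h(s')-h(s),\qquad X:=r-\sigma-\gamma+g(h(s'))-g(h(s)).$$

The optimality equation gives $\mathbb E[r-\sigma-\gamma+\xi]=\gamma$, and hence $\mathbb E[\xi]\ge-1$. Therefore

$$\mathbb E[X]=\gamma+\frac{\gamma h(s)}{2H^*}\mathbb E[\xi]+\frac\gamma{4H^*}\mathbb E[\xi^2]\ge\frac\gamma{4H^*}\big(2+\mathbb E[\xi^2]\big).$$

Also $X^2\le(1+\frac54|\xi|)^2\le3(2+\xi^2)$. For $\lambda:=\gamma/(12H^*)$ we thus have $\mathbb E[X]\ge\lambda\mathbb E[X^2]$ and $|\lambda X|\le1$. It follows that

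$$\mathbb E[e^{-\lambda X}]\le1-\lambda\mathbb E[X]+\lambda^2\mathbb E[X^2]\le1 .$$

So $(\pi,g\circ h)$ is a λ-certificate for level $\sigma+\gamma$, with $\kappa=1/\lambda=24H^*/\Delta$. Now apply (3).

(c) Let $W<\infty$ bound, for all policies, the expected time to enter a recurrent class and the bias span within each such class. Consider an episode, and let $B$ be its regret bound (4).

Suppose the episode spends $n$ steps before entering a recurrent class. These steps contribute at most $n$ to the σ-regret. If the class has average reward at least σ, nothing more is added. Otherwise, the realized regret after entry never exceeds $B+n$ during the episode. Optional stopping in the Poisson equation then bounds the remaining expected σ-regret by $B+n+W$.

An episode therefore contributes at most $B+3W$ in expectation. Since $B\ge C\ge SA/2$, a round contributes at most $(SA+6W)B$. By (9), the sum of $B$ over all started rounds has finite expectation. □
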